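# WHY DO THREE TOKENS IDENTIFY AN ATTENTION LAYER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The outputs of a multi-head attention layer on three-token inputs determine, for every query–key form, the total value–output map attached to it. The proof in *What can be identified in a transformer?* separates the heads by the complex poles of logistic functions along generically chosen lines. We prove the same theorem, in full generality, with real derivatives and a parity check. On a suitable input, the Taylor coefficients of the layer are the moments of its heads multiplied by universal constants. The constants are non-zero because an odd integer is not zero, and one polynomial then isolates each form. The argument needs no complex analysis, asymptotics, generic choices or case distinctions. It also shows that two inequivalent layers with $H$ and $H'$ heads differ in a derivative of order at most $2(H+H')-1$ at the zero input, and this bound is attained.

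## 1 INTRODUCTION

An attention layer adds up its heads, and an observer sees only the sum. Heads that share a query–key form attend identically, so at best the observer can learn the total of their value–output maps. The main theorem of Anonymous (2026, Theorem 4.1) says that nothing else is lost, even when inputs have only three tokens. This paper asks how little is needed to prove it.

**Moments in place of poles.** The theorem identifies a measure with finitely many atoms, and such a measure is determined by its moments. Differentiating the layer produces the $k$-th moment multiplied by the $k$-th derivative of a logistic function. The only danger is that this derivative vanishes. With three tokens we can differentiate at the point where the attention weight is $2/3$, and there parity excludes a zero.

**Contributions.**

- **An elementary proof of the full theorem** (Sections 4.1 and 4.2). The complete argument is Appendix A.1. It consists of a three-line lemma and three displayed identities, and it relies on no cited result.
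- **The exact number of derivatives needed** (Section 4.3). The argument works at any single length $n\ge 3$ and uses only finitely many derivatives at one input. We determine how many.

The theorem itself is not new. Section 3 sets up notation, Section 4 gives the statements and compares the two proofs, and Appendix A contains all proofs.

## 2 RELATED WORK

**Identifiability of attention.** Tran et al. (2025) prove that heads with distinct forms are independent when inputs of all lengths are available, and Tran et al. (2026) treat positional encodings. Henry (2026) describes the generic fibres. The length-three statement for arbitrary weights appears in Anonymous (2026) and, for a scalar output at the last token, in Kim & Kim (2026, Proposition 3.1). Both papers use inputs of the form $(v+w,v,\dots,v)$. We take this probe from them, but repeat the perturbed token instead of the query. Ông & Bökman (2026) characterize equivariant layers, at any length of at least three, through the same summed value–output maps.

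**Derivatives of attention.** Bhattamishra et al. (2026) and Zhang et al. (2026) use two-token Hessians to study heads on orthogonal subspaces. Konda (2026) finds sharp Taylor orders for deep single-head networks, and also identifies parameters by cancelling a non-zero factor in an integral domain. Our Corollary 4.2 answers the Taylor-order question for one layer with many heads.

**Independence of sigmoidal units.** Identifying a network from its complex singularities goes back to Fefferman (1994). The tools used here are also classical. Differentiating a dilated activation to produce monomials is standard in approximation theory (Leshno et al., 1993; Pinkus, 1999), and Zhang et al. (2023) derive independence of neurons from Taylor coefficients. Minai & Williams (1993) express the derivatives of the logistic function as integer polynomials in the function itself. Lemma A.1 is the rational root test for these polynomials, or equivalently the familiar fact that $-2$ is not a root of an Eulerian polynomial. The last step of our proof is Lagrange interpolation without denominators. Our contribution is to notice that these facts suffice for the theorem.

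## 3 PRELIMINARIES

**Attention layers.** We keep the notation of Anonymous (2026). Tokens are the rows of $X\in\mathbb R^{n\times d}$. Head $h$ has query–key form $M_h=W_h^Q(W_h^K)^\top/\sqrt{d_k}$ and value–output map $N_h=W_h^VW_h^O$, both of size $d\times d$. With weights $\theta$, the layer computes

$$\mathrm{MHA}_\theta(X)=\sum_{h=1}^H\operatorname{softmax}(XM_hX^\top+C)\,XN_h .$$

The softmax acts on each row, and $C$ is zero (bidirectional attention) or the causal mask. In both cases the last token attends to every token.

**The measure of a layer.** For a $d\times d$ matrix $A$, put $\mu_\theta(A)=\sum_{h:M_h=A}N_h$. Collecting the heads that share a form gives the finite sum

$$\mathrm{MHA}_\theta(X)=\sum_A\operatorname{softmax}(XAX^\top+C)\,X\,\mu_\theta(A). \tag{1}$$

## 4 CONTRIBUTIONS

### 4.1 Three tokens reveal the moments of $\mu_\theta$

**Theorem 4.1** (Anonymous, 2026; see also Kim & Kim, 2026). *Fix either mask, and let $\theta,\theta'$ be arbitrary layers of width $d$, whose head counts and head dimensions may differ. The following are equivalent:*

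*(i) $\mathrm{MHA}_\theta=\mathrm{MHA}_{\theta'}$ on $\mathbb R^{3\times d}$;*

*(ii) $\mathrm{MHA}_\theta=\mathrm{MHA}_{\theta'}$ on $\mathbb R^{n\times d}$ for every $n$;*

*(iii) $\mu_\theta=\mu_{\theta'}$.*

*Proof idea (Appendix A.1).* On the input $(v+w,\,v+w,\,v)$, a head with form $A$ averages the tokens to $v+p(vAw^\top)\,w$ in its last row, where $p(z)=2e^z/(1+2e^z)$. No derivative of $p$ vanishes at $0$. Scaling $v$ and differentiating therefore reveals every moment $\sum_A(vAw^\top)^k\,w\mu_\theta(A)$. A linear combination of the moments removes all forms but one.

### 4.2 Parity replaces complex analysis

Table 1 compares the two proofs. Both start by computing one output row, and they differ in every step after that.

| Task | Anonymous (2026), Appendix A.2 | This paper, Appendix A.1 |
|---|---|---|
| Analyse the logistic function | Continue it to $\mathbb C$, locate its poles, compute residues, compare pole sets | Use $p'=p-p^2$ and check that an integer is odd |
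| Use the vanishing of the sum | Apply the identity theorem on $\mathbb C$ minus a discrete set | Differentiate at $0$ |
| Separate the forms | Choose one vector outside a union of subspaces, then another outside a union of hyperplanes | Write down one polynomial, valid for all $v,w$ |
| Handle the zero form | Treat it separately, since it has no pole | Nothing to do |
| Recover the matrices | Argue by density | Cancel a non-zero polynomial |

Table 1: The steps of the two proofs of (i)⇒(iii).

### 4.3 Finitely many derivatives decide equivalence

The polynomial that isolates one of $m$ forms has degree $m-1$, so the proof uses only the first $m$ moments. This gives a stronger statement (Appendix A.2).

**Corollary 4.2** (Sharp order of identification). *Fix either mask and a length $n\ge3$, and let $\theta,\theta'$ have $H,H'\ge1$ heads. If the last rows of $\mathrm{MHA}_\theta$ and $\mathrm{MHA}_{\theta'}$ on $\mathbb R^{n\times d}$ have the same Taylor polynomial of degree $2(H+H')-1$ at $X=0$, then $\mu_\theta=\mu_{\theta'}$. For all $H,H'$ and all positive widths and head dimensions, degree $2(H+H')-2$ does not suffice.*

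## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Like the original theorem, our results concern one layer with bilinear scores. The parity check uses the particular attention weight that repeated tokens produce, whereas the pole argument applies to a logistic function with any non-zero shift. Corollary 4.2 is an exact statement and gives no bound on numerical conditioning. Our step-by-step comparison is with Anonymous (2026). We have not been able to consult the appendix proofs of Kim & Kim (2026) or Ông & Bökman (2026), or the proof of Henry (2026), and cannot exclude an overlap in method with them.

**Conclusion.** An attention layer determines $\mu_\theta$ because its Taylor coefficients contain the moments of $\mu_\theta$. With two tokens the expansion is taken at attention weight $1/2$, where the even moments of positive order are lost. With three tokens it can be taken at weight $2/3$, where every moment survives.

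## A PROOFS

### A.1 Theorem 4.1

**Lemma A.1.** *The function $p(z)=2e^z/(1+2e^z)$ satisfies $p^{(k)}(0)\neq0$ for every $k\ge0$.*

*Proof.* Since $p'=p-p^2$, we have $(p^j)'=jp^j-jp^{j+1}$. By induction, $p^{(k)}=p\,(1+a_1p+\dots+a_kp^k)$ with integers $a_j$ depending on $k$. At $z=0$ we have $p=2/3$, so $3^k$ times the bracket is $3^k$ plus an even integer, which is odd. □

*Proof of Theorem 4.1.* Equation (1) gives (iii)⇒(ii), and (i) is a special case of (ii). Assume (i) and put $D=\mu_\theta-\mu_{\theta'}$. Below, $A$ and $B$ range over the finitely many forms occurring in $\theta$ or $\theta'$.

Take the input with rows $v+w,\ v+w,\ v$. In the last row, under the form $A$, each of the first two scores exceeds the third by $vAw^\top$. The two copies of $v+w$ therefore receive total weight $p(vAw^\top)$, and (1) gives

$$\sum_A\big(v+p(vAw^\top)\,w\big)\,D(A)=0\qquad\text{for all }v,w\in\mathbb R^d. \tag{2}$$

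The case $w=0$ shows that the part $\sum_A vD(A)$ is zero. In what remains, replace $v$ by $tv$, differentiate $k$ times at $t=0$, and divide by $p^{(k)}(0)$:

$$\sum_A(vAw^\top)^k\;wD(A)=0\qquad\text{for all }k\ge0. \tag{3}$$

By linearity, $\sum_Aq(vAw^\top)\,wD(A)=0$ for every polynomial $q$. Given $v$, $w$ and a form $B$, take $q(z)=\prod_{A\ne B}(z-vAw^\top)$. All terms with $A\neq B$ vanish, leaving

$$\Big(\prod_{A\ne B}v(B-A)w^\top\Big)\;wD(B)=0\qquad\text{for all }v,w\in\mathbb R^d. \tag{4}$$

Each $v(B-A)w^\top$ is a non-zero polynomial in the entries of $v$ and $w$, and a product of non-zero real polynomials cannot vanish identically. Hence every coordinate of $wD(B)$ is the zero polynomial, that is, $D(B)=0$. □

**Two tokens are not enough.** This is known, and we recall an example from Zhang et al. (2026). On two tokens $x_1,x_2$, the heads $(A,N)$ and $(-A,N)$ assign complementary weights. Their sum is $(x_1+x_2)N$ in every row that sees both tokens, and $2x_1N$ in the first row under the causal mask. The output does not depend on $A$, although the measure does when $N\ne0$.

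### A.2 Corollary 4.2

*Proof. Sufficiency.* Use $n-1$ copies of $v+w$ followed by $v$. The last row of $\mathrm{MHA}_\theta-\mathrm{MHA}_{\theta'}$, which we call $\Delta(v,w)$, is then the left side of (2) with

$$p(z)=\frac{(n-1)e^z}{1+(n-1)e^z}.$$

Again $p'=p-p^2$, and now $p(0)=(n-1)/n$. So $n^k$ times the bracket in Lemma A.1 is an integer congruent to $1$ modulo $n-1$. Since $n-1\ge2$, it follows that $p^{(k)}(0)\ne0$.

By hypothesis, the Taylor coefficients at $s=0$ of

$$\Delta(sv,sw)-\Delta(sv,0)=s\sum_Ap(s^2\,vAw^\top)\,wD(A)$$

vanish through degree $2(H+H')-1$. The coefficient of $s^{2k+1}$ is $p^{(k)}(0)/k!$ times the left side of (3), so (3) holds for $k\le H+H'-1$. At most $H+H'$ forms occur, so the polynomial $q$ used for (4) has degree at most $H+H'-1$. Thus (4) holds, and $D=0$ as before.

*Sharpness.* Put $r=H+H'-1$, $c_j=(-1)^j\binom rj$ and $E=\operatorname{diag}(1,0,\dots,0)$. Give $\theta$ the heads $(M,N)=(jE,\,c_jE)$ for $0\le j<H$, and give $\theta'$ the heads $(jE,\,-c_jE)$ for $H\le j\le r$. These matrices have rank at most one, so all positive head dimensions realize them. The two measures have disjoint non-empty supports and therefore differ.

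Fix $X$ and define the smooth function $\Phi(u)=\operatorname{softmax}(uXEX^\top+C)\,XE$. Then

$$\mathrm{MHA}_\theta(sX)-\mathrm{MHA}_{\theta'}(sX)=s\sum_{j=0}^rc_j\,\Phi(js^2).$$

Up to sign, the sum is the $r$-th finite difference of $\Phi$ with step $s^2$, so the right side is $O(|s|^{2r+1})$ as $s\to0$. This holds for every $X$, so the two layers have the same Taylor polynomial of degree $2r=2(H+H')-2$ at the origin. □
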